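# APPROXIMATION THRESHOLDS FOR REOPTIMIZATION OF SET COVERING PROBLEMS WITH BOUNDED FREQUENCY

Claude

*Autonomous unpublished manuscript*

UDC 519.854

**Abstract.** *Elements are inserted into or removed from one set of a weighted set covering problem, and every element lies in at most $f$ sets before and after the change. Suppose that the number of changed elements is arbitrary and that any polynomial amount of information on the initial instance may be stored. For $f=2$, the infimum of the ratios attainable in polynomial time is exactly $4-2\sqrt2\approx1.1716$ unless $NP\subseteq P/poly$. For $f\ge3$, it is $f-1$ if the Unique Games Conjecture is also assumed. If only an optimal solution is stored, then, under this conjecture and $P\ne NP$, the infimum is $2-1/f$, $f-1+1/f$, or $f$, depending on the type of change.*

**Keywords:** *reoptimization, set covering, vertex cover, approximation threshold, preprocessing.*

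Instances of a hard optimization problem often arrive as small modifications of an instance that has already been studied. Reoptimization asks how much the earlier work helps. The knowledge kept is usually one optimal solution [1, 2], but any data of polynomial size could be kept instead [3]. A lower bound in this second setting limits every method of reoptimization, whatever it remembers.

The following results on covering problems are known. After the insertion of a vertex or an edge, weighted Min Vertex Cover can be reoptimized with the ratio $3/2$, as against $2$ from scratch. The underlying technique turns a ratio $\rho$ into $2-1/\rho$ [1, 2]. Mikhailyuk [4] stated the ratio $2-1/(\ln m+1)$ for set covering with $m$ elements after the insertion or removal of any number $p$ of elements in one set.

That statement is too strong. Jansen, Mömke, and Schumacher [5] showed that weighted set covering remains logarithmically hard after deleting an element, adding a set, or deleting a set. Each of these operations can be simulated by changing one set, so Theorems 1, 2, and 4 of [4] fail unless $P=NP$. Constant ratios do exist when each element lies in at most $f$ sets, a case proposed for further study in [5].

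For every fixed $f\ge2$, we determine the limit of improvement for all four changes considered in [4].

| Change in one set | An optimal solution is stored | Polynomial knowledge is stored |
|---|---|---|
| removal, fixed $p$ | $2-1/f$ | $1$ |
| insertion, fixed $p$ | $f-1+1/f$ | $1$ |
| removal, arbitrary $p$ | $f-1+1/f$ | $4-2\sqrt2$ if $f=2$; $f-1$ if $f\ge3$ |
| insertion, arbitrary $p$ | $f$ | $4-2\sqrt2$ if $f=2$; $f-1$ if $f\ge3$ |

The lower bounds in the middle column assume $P\ne NP$ and the Unique Games Conjecture (UGC). The nontrivial lower bounds in the last column assume $NP\not\subseteq P/poly$ and, only for $f\ge3$, UGC. A proof of UGC is given in the recent preprint [6], but we keep it as an explicit hypothesis. The ratio $2-1/f$, and the value $3/2$ for a bounded number of changes in a graph, come from [1, 2] and are included for comparison.

The main result is the lower bound $4-2\sqrt2$ (Theorem 5). Its starting point is the direct proof that Min Vertex Cover is hard to approximate within $2-\varepsilon$ [7]. From that proof we take players with independent questions for each pair, sums of random tables, and the extraction of short lists from derivatives of a Lipschitz function. The graph in [7] depends on the input formula, so stored knowledge could simply contain the answer. Our graph depends only on the length of the formula, and the formula merely forces some vertices into the cover. The windows, the core, and the deletion argument below are introduced for this purpose. No theorem of [6] or [7] is used in the proof.

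## PRELIMINARY INFORMATION ON REOPTIMIZATION AND HARDNESS OF APPROXIMATION

In the problem $\Pi(A,c)$, we are given a Boolean $m\times n$ matrix $A$ without zero rows and positive rational costs $c_v$ of its columns. A *cover* is a set of columns that contains a one from every row. The least cost of a cover is $\mathrm{opt}(A)$. We identify a row with the set of columns in which it has ones. The condition $m\le n$ of [4] can always be met by adding zero columns.

**Definition 1** [4]. The problem $\Pi(A_j^+(p),c)$ (*insertion*) is obtained by changing $p$ zeros of column $j$ to ones. The problem $\Pi(A_j^-(p),c)$ (*removal*) is obtained by changing $p$ ones of column $j$ to zeros.

We denote the changed matrix by $A'$, and optimal covers of $A$ and $A'$ by $S^*$ and $S'$. Throughout, every row of both matrices has between $1$ and $f$ ones. The *frequency* $f\ge2$ is a constant.

**Definition 2.** A *reoptimization algorithm with polynomial knowledge* receives $A$, $c$, $A'$, and a string $K(A,c)$ of polynomial length, and outputs a cover of $A'$ in polynomial time. The designer may choose any map $K$, regardless of its complexity. In *reoptimization from an optimal solution*, the string is instead an arbitrary optimal cover $S^*$.

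**Definition 3.** The *threshold* of a reoptimization problem is the infimum of the constants $\rho$ for which it has a $\rho$-approximation algorithm.

Three known results are needed.

**Fact 1** [8]. Assume UGC, and fix $g\ge2$ and $\varepsilon>0$. A Boolean formula can be transformed in polynomial time into a $g$-uniform hypergraph $X$ with the following property. The least fraction $\mathrm{vc}(X)$ of vertices meeting all edges is at most $1/g+\varepsilon$ if the formula is satisfiable, and at least $1-\varepsilon$ otherwise.

The vertex weights of [8] are removed here by duplicating vertices. For $g=1$, a single vertex with a single edge has the same property.

**Fact 2** [9–11]. For every $\sigma>0$, there are finite sets $\Omega$ and $\Sigma$ for which the following holds. For each length $\nu$, there is a list of polynomially many pairs $(u,w)$ of left and right *questions*, with predicates $V_{uw}$ on $\Omega\times\Sigma\times\Sigma$. A *signing* $b$ assigns a symbol $b_u\in\Omega$ to each left question. A *strategy* $z$ assigns an answer in $\Sigma$ to each question, and it *wins* $(u,w)$ under $b$ if $V_{uw}(b_u,z_u,z_w)$ holds. A formula of length $\nu$ can be transformed in polynomial time into a signing such that

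- if the formula is satisfiable, some strategy wins all pairs;
- otherwise, no strategy wins more than a fraction $\sigma$ of the pairs.

Indeed, by [9, 10], distinguishing satisfiable 3-CNF formulas from those in which a constant fraction of clauses must fail is NP-hard even when only the signs of literals depend on the input of length $\nu$. Apply parallel repetition [11] to the clause–variable game, and let $b_u$ list the signs in the clauses of $u$.

**Fact 3** [12, Chs. 9 and 11]. Let $G$ be a bounded Lipschitz function of a standard Gaussian vector, with orthonormal Hermite coefficients $\widehat G(\mu)$. For an integer $D\ge1$, let $\delta_i(G)$ be the $L^2$ norm of the part of $\partial_iG$ of degree less than $D$. Then $\delta_i$ is a seminorm, and

$$\delta_i(G)^2=\sum_{|\mu|\le D}\mu_i\widehat G(\mu)^2,\qquad \sum_i\mathbf E(\partial_iG)^2=\sum_\mu|\mu|\,\widehat G(\mu)^2. \tag{1}$$

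Hypercontractivity gives $\delta_i(G)\le3^{D/2}\|\partial_iG\|_{4/3}$. Hence, if $|\partial_iG|\le1$, then

$$\delta_i(G)^2\le\mathbf E|\partial_iG|,\qquad \delta_i(G)^{4/3}\le3^D\,\mathbf E|\partial_iG|. \tag{2}$$

## REOPTIMIZATION OF THE SET COVERING PROBLEM FROM AN OPTIMAL SOLUTION

A *fractional cover* of a matrix $B$ is a vector $x$ with $0\le x\le1$ and $Bx\ge1$.

**LEMMA 1.** Let $B$ have frequency at most $f$, and let $S$ be a set of columns such that every row missed by $S$ has at most $g\le f$ ones. Then a cover of cost at most $(1-g/f)\,c(S)+g\cdot\mathrm{opt}(B)$ can be found in polynomial time.

**Proof.** Let $x$ be a cheapest fractional cover. Both $S\cup\{v:x_v\ge1/g\}$ and $\{v:x_v\ge1/f\}$ are covers. Choose the first with probability $1-g/f$ and the second with probability $g/f$. A column $v\notin S$ is taken with probability at most $gx_v$, and a column $v\in S$ with probability at most $1-g/f+gx_v$. The cheaper cover therefore satisfies the bound. ∎

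**THEOREM 1.** Reoptimization from an optimal solution is possible with the following ratios:

(a) $2-1/f$ for removal with fixed $p$;

(b) $f-1+1/f$ for removal with arbitrary $p$;

(c) $f-1+1/f$ for insertion with fixed $p$;

(d) $f$ for insertion with arbitrary $p$.

**Proof.** After a removal, $c(S^*)\le c(S')$. For (a), guess at most $p$ columns of $S'$ that cover the changed rows. Replace these rows by singleton rows for the guessed columns, and apply Lemma 1 with $S=S^*$ and $g=1$. For (b), every row missed by $S^*$ has lost a one, so the lemma applies with $g=f-1$.

For (c), $S'$ misses at most $p$ rows of the old matrix. Cover them by a set $Z\subseteq S^*\setminus S'$ with $|Z|\le p$. Since $S'\cup Z$ covers $A$, we have $c(S^*\setminus Z)\le c(S')$. Guess $Z$ and delete its columns from $A'$, which preserves the optimum. Every row missed by $S^*\setminus Z$ has now lost a one, so the lemma applies with $g=f-1$.

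For (d), take $S=\varnothing$ and $g=f$. ∎

**THEOREM 2.** If UGC holds and $P\ne NP$, the four ratios of Theorem 1 are the thresholds. In (a) and (c), this is true for every fixed $p\ge1$.

**Proof.** Put $g=1$ in case (a) and $g=f-1$ in cases (b) and (c). The ratio in question is $1+\beta_0$, where $\beta_0=g(1-1/f)$.

Apply Fact 1 twice to the same formula to obtain disjoint hypergraphs $X$ and $Y$ that are $g$-uniform and $f$-uniform, respectively. We may assume that $X$ has an edge. Spread a total cost $\beta$ evenly over the vertices of $X$, and a total cost $1$ evenly over the vertex set $V_Y$ of $Y$. Put $\gamma=\beta\,\mathrm{vc}(X)+\mathrm{vc}(Y)$.

The *basic rows* are the edges of $Y$ and all sets $e\cup\{v\}$ with $e\in X$ and $v\in V_Y$. A cover of these rows either contains $V_Y$ or covers both hypergraphs. Thus $V_Y$ is optimal for them whenever $\gamma\ge1$. Add a column $j$ of cost $\varepsilon$ and the row $\{j\}$, and complete the instance as follows.

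- In (a) and (b), add the rows $e\cup\{j\}$ for $e\in X$, repeating the only such row $p$ times in (a). The change removes $j$ from these rows. Supply the solution $V_Y\cup\{j\}$.
- In (c), add a column $j'$ of cost $f$, the rows $e\cup\{j'\}$ for $e\in X$, and $p$ copies of the row $\{j'\}$. The change inserts $j$ into these copies. Supply the solution $V_Y\cup\{j,j'\}$.

The supplied solution is optimal if $\gamma\ge1$. The new optimum lies between $\min\{\gamma,f\}$ and $\gamma+\varepsilon$.

Run the reoptimization algorithm, with its time bound enforced, for $\beta=\beta_0(1+\varepsilon)^i$, $i=0,1,\dots$, up to the first value exceeding the number of vertices of $X$. If the formula is satisfiable, the first value with $\gamma\ge1$ has $\gamma\le1+f\varepsilon$. A $\rho$-approximation algorithm then returns a cover of cost at most $\rho(1+(f+1)\varepsilon)$. If the formula is unsatisfiable, every cover in every run costs at least $(1-\varepsilon)(1+\beta_0)$. For $\rho<1+\beta_0$ and small $\varepsilon$, this decides satisfiability.

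For (d), take the edges of $Y$, all rows $\{v\}$ with $v\in V_Y$, and the row $\{j\}$. The only cover is $V_Y\cup\{j\}$. Inserting $j$ into all rows $\{v\}$ gives the optimum $\mathrm{vc}(Y)+\varepsilon$, and Fact 1 applies. ∎

## REOPTIMIZATION OF THE SET COVERING PROBLEM WITH POLYNOMIAL KNOWLEDGE

For fixed $p$, optimal solutions of all changed instances can be stored, so the threshold is $1$. From now on, $p$ is arbitrary.

We store separate data for each column $j$. Let $Y$ consist of the rows of $A$ that have $f$ ones outside column $j$. These rows cannot change. We try both including and excluding $j$, and delete this column and, in the first case, the rows it covers. Each feasible branch leaves a matrix $B$ consisting of $Y$ and some rows with at most $f-1$ ones. It suffices to approximate $\mathrm{opt}(B)$ using data that depend only on $Y$ and $c$.

Let $P$ be the convex hull of the incidence vectors of covers of $Y$. We store a point $y\in P$ as a convex combination of at most $n$ covers. This defines a random cover $C$ of $Y$ with $\Pr[v\in C]=y_v$. Random rounding thresholds of the kind used next appear in [13], and marginals of a random cover are used for stochastic vertex cover in [14].

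**THEOREM 3.** For $f\ge3$, insertion and removal can be reoptimized with polynomial knowledge with the ratio $f-1$. If UGC holds and $NP\not\subseteq P/poly$, this is the threshold for each of them when $p$ is arbitrary.

**Proof.** Put $\theta=1/(f-1)$. Store a saddle point $(y,\eta)$ of $\sum_vc_v\eta_v(y_v-\theta)$, where $y\in P$ minimizes and $0\le\eta\le1$ maximizes. Basic solutions of the corresponding linear programs have polynomial length. At a saddle point, $\eta_v=1$ whenever $y_v>\theta$. The value is nonnegative, so every cover $T$ of $Y$ satisfies

$$\sum_vc_v\eta_v\le(f-1)\sum_{v\in T}c_v\eta_v. \tag{3}$$

Given $B$, find a fractional cover $x$ minimizing $\sum_vc_v(1-\eta_v)x_v$. Choose $t$ uniformly in $[0,1/f]$, independently of $C$, and put

$$S=\{v\in C:x_v\ge t\}\cup\{v:x_v\ge\theta(1-t)\}.$$

A row with at most $f-1$ ones has a column with $x_v\ge\theta$ and is covered. A row of $Y$ meets $C$. If it missed $S$, the sum of $x$ over it would be less than $t+(f-1)\theta(1-t)=1$. Thus $S$ is a cover.

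Suppose that $y_v\le\theta$. If $x_v\le1/f$, then $\Pr[v\in S]=y_vfx_v\le(f-1)x_v$. If $1/f<x_v<\theta$, then

$$\Pr[v\notin S]=(1-y_v)f\,(1-(f-1)x_v)\ge1-(f-1)x_v.$$

Both estimates use $f\ge3$. Hence $\Pr[v\in S]\le\min\{1,(f-1)x_v\}$ for these columns. All other columns have $\eta_v=1$, so in every case

$$\Pr[v\in S]\le\eta_v+(f-1)(1-\eta_v)x_v.$$

For an optimal cover $T$ of $B$, the choice of $x$ and (3) give

$$\mathbf E\,c(S)\le\sum_vc_v\eta_v+(f-1)\sum_{v\in T}c_v(1-\eta_v)\le(f-1)c(T).$$

Only polynomially many sets $S$ can occur, and we output the cheapest.

For the lower bound, use unit costs and the $(f-1)$-uniform hypergraph $X$ of Fact 1. Taking disjoint copies makes the cost of one extra column $j$ negligible. For removal, the initial rows are $\{j\}$ and $e\cup\{j\}$ for all $(f-1)$-subsets $e$ of the vertices, and $j$ is removed when $e\in X$. For insertion, the initial rows are $\{j\}$ and all such $e$, and $j$ is inserted when $e\notin X$. In both cases the changed problem asks for $j$ and a vertex cover of $X$.

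The initial instance depends only on the number of vertices, so its knowledge string can serve as advice. A constant ratio below $f-1$ would therefore give $NP\subseteq P/poly$. ∎

**THEOREM 4.** For $f=2$ and every $\varepsilon>0$, insertion and removal can be reoptimized with polynomial knowledge with the ratio $4-2\sqrt2+\varepsilon$.

**Proof.** Fix a rational $\kappa\in[3-2\sqrt2,\,3-2\sqrt2+\varepsilon]$. Store a point $y\in P$ minimizing the convex function

$$\sum_vc_v\left(\kappa y_v+\max\{0,y_v-1/2\}^2\right).$$

Once the covers representing a minimizer are fixed, their coefficients solve a rational convex quadratic program. They can therefore be chosen of polynomial length.

Put $\eta_v=\max\{0,2y_v-1\}$. We have $(\kappa+\eta_v)y_v\ge\eta_v$, since for $y_v>1/2$ the difference is

$$2y_v^2-(3-\kappa)y_v+1\ge(\sqrt2\,y_v-1)^2.$$

For every cover $T$ of $Y$, first-order optimality of $y$ now gives

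$$\sum_{v\in T}c_v(\kappa+\eta_v)\ge\sum_vc_v(\kappa+\eta_v)y_v\ge\sum_vc_v\eta_v,\quad\text{and hence}\quad\sum_{v\notin T}c_v\eta_v\le\kappa\,c(T). \tag{4}$$

Given $B$, find an extreme fractional cover $x$ minimizing $\sum_vc_v(1-\eta_v)x_v$. Its coordinates lie in $\{0,1/2,1\}$ [15]. The set

$$S=\{v:x_v=1\}\cup\{v\in C:x_v=1/2\}$$

is a cover, because every row with two ones belongs to $Y$. Checking the three values of $x_v$ gives $\Pr[v\in S]\le\eta_v+(1-\eta_v)x_v$. For an optimal cover $T$ of $B$, (4) yields

$$\mathbf E\,c(S)\le\sum_vc_v\eta_v+\sum_{v\in T}c_v(1-\eta_v)=c(T)+\sum_{v\notin T}c_v\eta_v\le(1+\kappa)c(T).$$

It remains to try all stored covers $C$. ∎

## LOWER BOUND FOR REOPTIMIZATION WITH FREQUENCY TWO

**THEOREM 5.** Let $f=2$ and let $p$ be arbitrary. Unless $NP\subseteq P/poly$, the threshold of reoptimization with polynomial knowledge is $4-2\sqrt2$, both for insertion and for removal. The lower bound holds even with unit costs and with the column $j$ known in advance.

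The theorem rests on the following example. Loops are allowed, and an independent set contains no vertex with a loop.

**LEMMA 2.** Fix $h\in(0,1)$ and $\varepsilon\in(0,1/2)$. For every $\nu$, there is a graph of size polynomial in $\nu$, with nonnegative vertex weights of total $1$, and a circuit of polynomial size with the following properties. Given a formula of length $\nu$, the circuit marks vertices of total weight $h$ as *free*, and

- if the formula is satisfiable, some independent set of free vertices has weight at least $h/2-\varepsilon$;
- otherwise, every independent set of free vertices has weight at most $h^2/2+2\varepsilon$.

**Proof of Theorem 5.** The upper bound is Theorem 4. For the lower bound, let $V$ be the vertex set in Lemma 2, and put $Q=|V|/\varepsilon$. Replace each vertex of weight $x$ by $\lfloor Qx\rfloor+1$ columns of unit cost. Introduce a row for each pair of copies of adjacent vertices, and a singleton row for each copy of a vertex with a loop. Add a column $j$ of unit cost and the row $\{j\}$.

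For removal, add the row $\{v,j\}$ for every copy $v$, and remove $j$ from it when $v$ is not free. For insertion, add the row $\{v\}$ for every copy $v$, and insert $j$ when $v$ is free. In both cases the initial instance depends only on $\nu$.

The vertices that have a copy outside a cover of the changed instance form an independent set of free vertices. Conversely, all copies of such a set can be omitted. So the new optimum is at most $Q(1-h/2+3\varepsilon)$ for a satisfiable formula, and at least $Q(1-h^2/2-2\varepsilon)$ otherwise. For $h=2-\sqrt2$,

$$\frac{1-h^2/2}{1-h/2}=4-2\sqrt2.$$

Take the initial instance, its knowledge string, and the circuit as advice. For sufficiently small $\varepsilon$, an algorithm with a smaller constant ratio then decides satisfiability. ∎

**Proof of Lemma 2.** A vertex will be built from random tables held by $d$ players. Whether it is free depends only on a part of the signing that all players see, called the core. We show that an independent set of weight noticeably above $h^2/2$ must rely on table entries that describe the core correctly. Deleting any one player affects few of these entries, and this forces two compatible entries to be correct almost everywhere. They then win the game of Fact 2 too often.

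*Step 1. Constants.* Let $\psi(x)=\max\{-1,\min\{1,x\}\}$. Put $D=\lceil\varepsilon^{-3}\rceil$, and choose $\tau>0$ with $(2\tau)^{2/3}3^D\le\varepsilon^3/2$. Choose $d$ so large that, with $t=\varepsilon\sqrt d$ and independent standard Gaussians $\xi_r$,

$$\frac{\varepsilon^3d}{2}\left(\frac{\varepsilon^3d}{2}-1\right)>\frac{dD^2}{\tau^4},\qquad \Pr\left[\sum_{r=1}^d\psi(\xi_r)>t\right]\ge\frac12-\varepsilon. \tag{5}$$

The second condition holds for large $d$ by the central limit theorem, since $\psi(\xi_r)$ is symmetric with variance greater than $1/4$.

Apply Fact 2 with $\sigma=\varepsilon\tau^4/(3d^2)$. Choose an integer $M\ge1$ with $d^22^d\tau^{-2}\exp(-M/18)\le\varepsilon/3$. Finally, choose $N$ so that a binomial variable with parameters $N$ and $2^{-d}$ is below $2\cdot3^dM$ with probability at most $\varepsilon/(3d^2)$. None of these constants depends on $\nu$.

*Step 2. The graph.* Let $\mathcal Z$ be the set of all pairs $a=(b',z')$ in which the strategy $z'$ wins every question pair under the signing $b'$.

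There are $d$ players, and each pair $k<l$ of them owns $N$ *slots*. A random *configuration* $\omega$ consists of the following independent choices.

- Each slot $e$ receives a uniformly random question pair $(u_e,w_e)$. If its owners are $k<l$, then $k$ is asked $u_e$ and $l$ is asked $w_e$.
- Each player $r$ receives a *window* $T_r$, which is a uniformly random subset of the set of all slots.

The *core* is $T_0=T_1\cap\dots\cap T_d$. The *view* of player $r$ consists of the questions asked of $r$, the window $T_r$, and the questions $u_e$ for $e\in T_r$.

A *label* of player $r$ consists of a symbol of $\Omega$ for each slot of $T_r$ and an answer in $\Sigma$ for each slot that $r$ owns. Each $a=(b',z')\in\mathcal Z$ determines a label $\lambda_r(a)$, formed by the symbols $b'_{u_e}$ for $e\in T_r$ and the answers of $z'$ to the questions asked of $r$. The map $\lambda_r$ depends only on the view of $r$.

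The *pattern* of a label is the list of its $\Omega$-symbols on the core. The pattern of a signing $b'$ is $\pi(b')=(b'_{u_e})_{e\in T_0}$. Thus all the labels $\lambda_r(b',z')$ have the pattern $\pi(b')$.

A *coordinate* is a pair $i=(r,\lambda)$ of a player and one of that player's labels. Given $\omega$, draw an independent standard Gaussian $\xi_i$ for every coordinate. Independently, draw a set $\alpha\subseteq\Omega^{T_0}$ that contains each pattern independently with probability $h$. Define a function on $\mathcal Z$ by

$$s_\xi(a)=\sum_{r=1}^d\psi(\xi_{r,\lambda_r(a)}).$$

The *vertex* $v(\omega,\xi,\alpha)$ records $\omega$, $\alpha$, and the set of label tuples $(\lambda_1,\dots,\lambda_d)$ with $\sum_r\psi(\xi_{r,\lambda_r})>t$. Its weight is the probability of this record. There are polynomially many configurations and a bounded number of vertices for each. A vertex $v$ determines the set

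$$P_v=\{a=(b',z')\in\mathcal Z:\ \pi(b')\in\alpha,\ s_\xi(a)>t\}.$$

Two vertices $v,v'$, possibly equal, are adjacent if $P_v\cap P_{v'}=\varnothing$. This graph depends only on $\nu$.

Given a formula, compute its signing $b$ and call a vertex free if $\pi(b)\in\alpha$. A circuit of polynomial size does this, and the free vertices have weight $h$.

If the formula is satisfiable, there is a pair $a=(b,z)\in\mathcal Z$. The vertices with $a\in P_v$ are free and form an independent set. By (5), their weight is at least $h(1/2-\varepsilon)\ge h/2-\varepsilon$.

From now on, the formula is unsatisfiable, and $I$ is a fixed nonempty independent set of free vertices.

*Step 3. A Lipschitz function.* For $s:\mathcal Z\to\mathbb R$, put

$$F_0(s)=\max_{v\in I}\min_{a\in P_v}s(a),\qquad F(s)=\frac t2\left[\psi\!\left(\frac{F_0(s)}t\right)-\psi\!\left(\frac{F_0(-s)}t\right)\right].$$

The function $F$ is odd, satisfies $|F|\le t$, and is $1$-Lipschitz in the maximum norm. It does not depend on a configuration.

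Suppose that $s>t$ on $P_v$ for some $v\in I$. Then $F_0(s)>t$. Since every $P_{v'}$ with $v'\in I$ meets $P_v$, we also have $F_0(-s)<-t$. Therefore

$$F(s)=t\quad\text{whenever } s>t \text{ on } P_v \text{ for some } v\in I. \tag{6}$$

For a fixed configuration, put $G(\xi)=F(s_\xi)$. Define $G^r$ in the same way, but with the term of player $r$ deleted from $s_\xi$. Then $G$ is odd, $|G-G^r|\le1$, and $G^r$ is determined by the views of the players other than $r$.

For any set $H$ of coordinates, almost everywhere

$$\sum_{i\in H}|\partial_iG|\le\max_{a\in\mathcal Z}\bigl|\{r:(r,\lambda_r(a))\in H\}\bigr|. \tag{7}$$

To see this, move each $\xi_i$, $i\in H$, at unit speed in the direction of the sign of $\partial_iG$. Every value $s_\xi(a)$ changes at a speed bounded by the right side of (7), and hence so does $G$.

The same bound holds for $G^r$. In particular, for each of these functions, the absolute derivatives in the coordinates of any one player sum to at most $1$. Define the list

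$$L_r=\{i:\delta_i(G^r)\ge\tau\}.$$

It is determined by the views of the players other than $r$, and it contains no coordinate of $r$. By (2), it contains at most $\tau^{-2}$ coordinates of each other player.

*Step 4. Typical configurations.* For a coordinate $i=(k,\lambda)$, let $\mathrm{err}(i)$ be the set of slots $e\in T_k$ at which the $\Omega$-symbol of $\lambda$ differs from $b_{u_e}$. Let $\mathcal E_r$ be the family of all sets

$$\mathrm{err}(i)\cap\bigcap_{q\in R}T_q,\qquad i\in L_r,\quad R\subseteq\{1,\dots,d\}\setminus\{r\}.$$

A slot $e$ owned by $k<l$ is *private* if it lies in $T_k$ and in no other window. It is *won* if there are coordinates $(k,\lambda)\in L_l$ and $(l,\lambda')\in L_k$ whose answers at $e$ win $(u_e,w_e)$ under the actual signing $b$.

Call $\omega$ *typical* if the following conditions hold:

(i) for every $r$, each member of $\mathcal E_r$ with at least $M$ elements has at least a third of its elements in $T_r$;

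(ii) every pair of players owns at least $2\cdot3^dM$ private slots;

(iii) for every pair, fewer than half of its private slots are won.

The family $\mathcal E_r$ has at most $d2^d\tau^{-2}$ members and is independent of $T_r$. By Hoeffding's inequality, a given member violates (i) with probability at most $\exp(-M/18)$. Hence (i) fails with probability at most $\varepsilon/3$. The choice of $N$ gives the same bound for (ii).

Now fix all windows, a private slot $e$ of a pair $k<l$, and the questions in all other slots. The question $u_e$ enters only the view of $k$, and $w_e$ enters only the view of $l$. So $L_l$ is a function of $u_e$ alone, and $L_k$ is a function of $w_e$ alone.

Order the coordinates of $k$ in $L_l$ and those of $l$ in $L_k$. Each of the at most $\tau^{-4}$ choices of two ranks defines a strategy, with an arbitrary answer when a list is too short. By Fact 2, the slot is won with probability at most $\sigma\tau^{-4}$. Markov's inequality and a union bound over the pairs show that, given any windows satisfying (ii), condition (iii) fails with probability at most $d^2\sigma\tau^{-4}=\varepsilon/3$.

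Thus $\omega$ is typical with probability at least $1-\varepsilon$. Put

$$\gamma(\omega)=\Pr\bigl[v(\omega,\xi,\alpha)\in I\ \big|\ \omega,\ \pi(b)\in\alpha\bigr].$$

The weight of $I$ is $h\,\mathbf E\gamma(\omega)$. It is therefore enough to show that $\gamma(\omega)<h/2+\varepsilon$ for every typical $\omega$. Suppose that some typical $\omega$ has $\gamma(\omega)\ge h/2+\varepsilon$, and fix it.

*Step 5. Variance on the correct coordinates.* Call a coordinate *correct* if its label has the pattern $\pi(b)$. Let $W$ be the sum of $\widehat G(\mu)^2$ over the multi-indices $\mu$ supported on correct coordinates.

In this step, $\alpha$ is conditioned to contain $\pi(b)$. Let $G_\alpha$ be obtained from $G$ by averaging over all coordinates whose patterns lie outside $\alpha$. This averaging keeps a Hermite term exactly when all patterns in its support lie in $\alpha$. A term not counted in $W$ is therefore kept with probability at most $h$, and

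$$\mathbf E_{\alpha,\xi}\,G_\alpha(\xi)^2\le W+ht^2.$$

On the other hand, let $v=v(\omega,\xi,\alpha)\in I$. The values of $s_\xi$ on $P_v$ involve only coordinates whose patterns lie in $\alpha$. They remain above $t$ when the other coordinates vary. By (6), $G_\alpha(\xi)=t$, and by oddness $G_\alpha(-\xi)=-t$. Thus $G_\alpha$ takes each of the values $t$ and $-t$ with probability at least $\gamma(\omega)$. Comparing the two estimates gives

$$W\ge(2\gamma(\omega)-h)t^2\ge2\varepsilon^3d. \tag{8}$$

*Step 6. Two coordinates that no deletion removes together.* By (7),

$$\sum_i\mathbf E(\partial_iG)^2\le\sum_i\mathbf E|\partial_iG|\le d.$$

By (1), the terms of degree above $D$ contribute at most $d/D\le\varepsilon^3d$ to $W$. The constant term is zero, since $G$ is odd. Hence (1) and (8) give

$$\sum_{i\text{ correct}}\delta_i(G)^2\ge\varepsilon^3d.$$

By (2), the coordinates with $\delta_i(G)<2\tau$ contribute at most $(2\tau)^{2/3}3^Dd\le\varepsilon^3d/2$ to this sum. Let $H$ be the set of correct coordinates with $\delta_i(G)\ge2\tau$. Using (2) again, we obtain $\sum_{i\in H}\mathbf E|\partial_iG|\ge\varepsilon^3d/2$.

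By (7), there are a pair $a=(b',z')\in\mathcal Z$ and a set $J$ of at least $\varepsilon^3d/2$ players such that

$$i_k:=(k,\lambda_k(a))\in H\quad\text{for all }k\in J.$$

For each player $r$, let $K_r=\{k\in J:i_k\notin L_r\}$. If $k\in K_r$, the triangle inequality gives $\delta_{i_k}(G-G^r)\ge\tau$. But (1) gives

$$\sum_i\delta_i(G-G^r)^2\le D\,\|G-G^r\|_2^2\le D.$$

Hence $|K_r|\le D\tau^{-2}$, and at most $dD^2\tau^{-4}$ ordered pairs of players lie within a common $K_r$. By (5), there are $k<l$ in $J$ that lie in no common $K_r$. Since $k\in K_k$ and $l\in K_l$, we have

$$i_k\in L_l,\qquad i_l\in L_k,\qquad \{i_k,i_l\}\cap L_r\ne\varnothing\ \text{ for every } r. \tag{9}$$

*Step 7. Contradiction.* Let $E=\{e:b'_{u_e}\ne b_{u_e}\}$. Then $\mathrm{err}(i_k)=E\cap T_k$ and $\mathrm{err}(i_l)=E\cap T_l$. Since $i_k$ is correct, $E\cap T_0=\varnothing$.

Order the players with $k$ first and $l$ second. Let $E_q$ be the intersection of $E$ with the first $q$ windows. If $1\le q<d$ and $r$ is the next player, then $E_q\in\mathcal E_r$. For $q=1$, this follows from $i_k\in L_l$. For $q\ge2$, the set $E_q$ is obtained from either $\mathrm{err}(i_k)$ or $\mathrm{err}(i_l)$ by intersecting with the first $q$ windows, and (9) puts one of these two coordinates in $L_r$.

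If $|E_1|\ge3^dM$, repeated use of (i) gives $|E_d|\ge M$. This is impossible, since $E_d=E\cap T_0$ is empty. Thus $|E\cap T_k|<3^dM$.

All private slots of the pair $k<l$ lie in $T_k$. By (ii), more than half of them lie outside $E$. At each such slot $e$, the signings $b$ and $b'$ agree on $u_e$, so $z'$ wins $(u_e,w_e)$ under $b$. Its answers are those of $i_k\in L_l$ and $i_l\in L_k$, so the slot is won. This contradicts (iii).

Consequently, the weight of $I$ is at most $h(h/2+2\varepsilon)\le h^2/2+2\varepsilon$. ∎
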